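# Uniform Approximation of Convex Losses by Fixed Features: Nearly Tight Rank Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster can serve many decision makers by reporting a few statistics of the outcome, provided that every loss is uniformly close to a linear combination of them. The number of statistics needed for accuracy $\epsilon$ is the approximate rank of the loss class. For convex Lipschitz losses of a scalar outcome it is about $\epsilon^{-2/3}$. For outcomes in $[0,1]^d$, the available lower and upper bounds were $\epsilon^{-2d/3}$ and $\epsilon^{-d}$. We prove that the answer is $\tilde\Theta(\epsilon^{-\max\{2d/3,\,d-1\}})$. Our bounds match up to constants for $d\le2$ and up to one logarithmic factor for $d\ge3$. The lower bound holds already for single ReLU neurons, so from dimension four on, fixed features approximate a neuron polynomially worse in $L_\infty$ than in $L_2$. We also determine, up to constants, the $L_q$ Kolmogorov widths of convex Lipschitz functions, convex sets and two-layer $\mathrm{ReLU}^k$ networks for all $2\le q<\infty$.

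## 1 Introduction

Predictions are often made before the loss function is known. In omniprediction (Gopalan et al., 2022) and in forecasting for downstream agents (Roth and Shi, 2024), one prediction must support good decisions under every loss in a large class. If the losses are linear in the outcome, its mean is enough. For nonlinear losses, Gopalan et al. (2024) propose predicting the means of several statistics $s_1,\dots,s_n$ whose span approximates every loss. The approximation must hold at every point, because the distribution of the outcome is arbitrary.

This paper determines how many statistics convex losses require. For a class $\mathcal F$ of functions on $\Omega=[0,1]^d$, its Kolmogorov width in $L_q$ is
$$w_n(\mathcal F)_q=\inf_{\dim V\le n}\ \sup_{f\in\mathcal F}\ \inf_{g\in V}\|f-g\|_q .$$
Its *approximate rank* $\mathrm{rank}_\epsilon(\mathcal F)$ is the least $n$ with $w_n(\mathcal F)_\infty\le\epsilon$. Let $\mathcal C_d$ be the class of convex functions on $\Omega$ that are 1-Lipschitz in the Euclidean norm.

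For scalar outcomes, Gopalan et al. (2024) show that $\mathrm{rank}_\epsilon(\mathcal C_1)=\tilde\Theta(\epsilon^{-2/3})$, which beats the $\epsilon^{-1}$ bins of a histogram. For $d\ge2$, the best bounds we are aware of are
$$\epsilon^{-2d/3}\lesssim\mathrm{rank}_\epsilon(\mathcal C_d)\lesssim\epsilon^{-d}.\tag{1}$$
The upper bound is the histogram. The lower bound follows from the $L_2$ width of ReLU neurons (Siegel and Xu, 2024). The scalar case suggests that the lower bound is the truth.

Our main result is that the exponent $2d/3$ is correct only up to dimension three (Corollary 4.2).

| Dimension | Lower bound on $\mathrm{rank}_\epsilon(\mathcal C_d)$ | Upper bound |
|---|---|---|
| $d\le2$ | $\epsilon^{-2d/3}$ | $\epsilon^{-2d/3}$ |
| $d=3$ | $\epsilon^{-2}\ln^2(1/\epsilon)$ | $\epsilon^{-2}\ln^3(1/\epsilon)$ |
| $d\ge4$ | $\epsilon^{-(d-1)}$ | $\epsilon^{-(d-1)}\ln(1/\epsilon)$ |

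Thus in high dimension, convexity saves just one power of $1/\epsilon$ over the histogram. We do not close the remaining factor $\ln(1/\epsilon)$ for $d\ge3$. In $L_q$ with $2\le q<\infty$, our bounds match up to constants in every dimension (Theorem 4.1).

Both bounds come from the geometry of kinks. At resolution $\delta$, the kink of a neuron has height $\delta$ and meets about $\delta^{1-d}$ grid cells. A general convex function is no worse, since its slope has bounded variation along every line. Random features spread the error of such a sparse signal evenly over the domain, giving pointwise error about $\delta^{(3-d)/2}/\sqrt n$. Coarse resolutions therefore dominate when $d<3$, and fine resolutions dominate when $d>3$.

The main step is to show that no choice of features does better. Counting cannot show this, since the metric entropy of the neurons is only $O(\ln(1/\epsilon))$. We instead construct a test kernel that is concentrated near the kinks and has bounded operator norm.

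Section 2 reviews earlier work and Section 3 collects our tools. Section 4 states the main theorem and describes the features. Section 5 gives the lower bound and its consequence for decision making. The appendices complete the proofs.

**Additional notations.** We fix integers $d\ge1$, $k\ge0$ and an exponent $q\in[2,\infty]$, and we exclude the pair $(k,q)=(0,\infty)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d,k,q$. We write $|\cdot|_p$ for vector norms and $\|\rho\|_{\rm TV}$ for the total variation of a measure. The norm $\|\cdot\|_\infty$ is the supremum over all points of $\Omega$, and all functions are Borel. Let $\sigma_k(t)=t^k\,\mathbb I[t>0]$. A *neuron* is a function
$$f_{\theta,b}(x)=\sigma_k(\theta^\top x-b),\qquad\theta\in\mathbb S^{d-1},\ |b|\le\sqrt d .$$
Throughout, $\gamma=(d-1)/2-k$.

## 2 Related Works

**Omniprediction and downstream decisions.** Gopalan et al. (2024) connect sufficient statistics to approximate rank. Their construction for $\mathcal C_1$ combines a dyadic decomposition with low-rank approximations of the identity matrix, and Algorithm 1 uses the same two ingredients. Lu, Roth and Shi (2025) apply the basis approach to vector-valued outcomes, including general Lipschitz losses. Hu, Tian and Yang (2026) and Rivkin et al. (2026) study multiclass omniprediction and multidimensional forecasting. Our question is the size of the representation, and we make no claims about regret rates or sample complexity.

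**Neural networks versus fixed features.** Kolmogorov widths have been used to separate networks from linear methods since Barron (1993). Siegel and Xu (2024) prove that the $L_2$ width of norm-bounded $\mathrm{ReLU}^k$ networks has order $n^{-(2k+1)/(2d)}$. We show that this order persists for $q>2$ exactly when $d<2k+1$.

**Widths of convex and smooth functions.** Uniformly bounded functions in $\mathcal C_d$ have metric entropy of order $\epsilon^{-d/2}$ (Bronshtein, 1976), and Konovalov and Maiorov (2010) determine their widths in $L_1$. The use of random subspaces to improve on splines goes back to Kashin (1977), and the classical theory of Sobolev widths also gives the order for $\mathcal C_1$ (see Pinkus, 1985). Our upper bounds for finite $q$ are an application of this machinery. The new point is that single neurons already attain them.

**Lower bounds for approximate rank.** Pairing a low-rank matrix with a matrix of small operator norm is a standard method in communication complexity (Forster, 2002; Lee and Shraibman, 2009). Kashin, Malykhin and Ryutin (2018) relate approximate rank to widths. Malykhin (2025) proves the order $n^{-1/2}\ln n$ for the univariate class $W_1^1$ in $L_q$, $2<q<\infty$. This corresponds to the case $d=1$, $k=0$ of our theorem.

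## 3 Preliminaries on Piecewise Polynomials and Gaussian Features

Partition $[0,1]$ into dyadic intervals of length $2^{-j}$, and partition $\Omega$ into their products. Let $S_j$ be the space of functions that, on each of these cubes, are polynomials of degree at most $k$ in each variable. Then $\dim S_j=(k+1)^d2^{jd}$.

Let $P_j$ be the $L_2$ projection onto the univariate version of $S_j$. Its kernel is $O(2^j)$ and vanishes unless both arguments lie in the same dyadic interval. Hence $P_j$ has norm $O(1)$ on $L_p(I)$ for every $p\in[1,\infty]$ and every union $I$ of such intervals. We write $P_j^{(i)}$ for $P_j$ acting on the $i$-th variable, and $\Pi_j=P_j^{(1)}\cdots P_j^{(d)}$.

Products of Legendre polynomials, moved affinely to each cube, form an orthogonal basis $\{\phi_{j,\alpha}\}_\alpha$ of $S_j$. Scaling and the equivalence of norms in finite dimension give the following.

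**Fact 3.1.** We have $\sum_\alpha|\phi_{j,\alpha}(x)|\lesssim1$ for every $x$. If $g=\sum_\alpha c_\alpha\phi_{j,\alpha}$, then $|c|_2\lesssim2^{jd/2}\|g\|_2$, and the coefficients belonging to a cube $Q$ have $\ell_1$ norm $O(2^{jd}\int_Q|g|)$.

We also use the following classical result.

**Theorem 3.2** (Pajor and Tomczak-Jaegermann, 1986). Let $v_1,\dots,v_N$ lie in a normed space $X$, and let $G=\sum_i\xi_iv_i$ with independent standard Gaussians $\xi_i$. For every $n\ge1$ there is a subspace $V$ of dimension at most $n$ such that
$$\mathrm{dist}_X\Big(\sum_ic_iv_i,\ V\Big)\le C\,|c|_2\,\frac{\mathbb E\|G\|_X}{\sqrt n}\qquad\text{for all }c\in\mathbb R^N,$$
where $C$ is an absolute constant.

This is the Hahn–Banach dual of the low $M^*$ estimate. The space $V$ can be obtained as the span of $n$ independent copies of $G$.

## 4 Main Results

Our theorem covers every class satisfying two conditions. The first drives the lower bound.

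**Condition 1.** The class $\mathcal F$ contains every neuron $f_{\theta,b}$.

The second drives the upper bound. It limits the total size of the kinks along a line.

**Condition 2.** Every $f\in\mathcal F$ is bounded, and its restriction to every axis-parallel line has the form
$$t\mapsto p(t)+\int_{[0,1]}\sigma_k(t-s)\,d\rho(s),$$
where $p$ is a polynomial of degree at most $k$ and $\|\rho\|_{\rm TV}\le2$. When $k=0$, equality is required only for almost every $t$.

Define the rate
$$R_q(n)=\begin{cases}n^{-\frac{2k+1}{2d}}&\text{if }d<2k+1\text{ or }q=2,\\[2pt] n^{-1/2}\ln n&\text{if }d=2k+1\text{ and }q>2,\\[2pt] n^{-\frac{k+1/q}{d-1+2/q}}&\text{if }d>2k+1\text{ and }q>2.\end{cases}$$

**Theorem 4.1.** Let $\mathcal F$ satisfy Conditions 1 and 2, and let $n\ge2$.

1. If $q<\infty$ or $d<2k+1$, then $w_n(\mathcal F)_q\asymp R_q(n)$.
2. If $q=\infty$ and $d\ge2k+1$, then $R_\infty(n)\lesssim w_n(\mathcal F)_\infty\lesssim R_\infty(n/\ln n)$.

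For $q=\infty$ and $d\ne2k+1$, Algorithm 1 attains the upper bound with an approximation that is linear in $f$. To state it, write $\Pi_{j+1}-\Pi_j=\sum_{i=1}^d\Delta_{j,i}$, where
$$\Delta_{j,i}=P_{j+1}^{(1)}\cdots P_{j+1}^{(i-1)}\big(P_{j+1}^{(i)}-P_j^{(i)}\big)P_j^{(i+1)}\cdots P_j^{(d)}.$$
A *$(j,i)$-tube* is the product of $[0,1]$ in coordinate $i$ with dyadic intervals of length $2^{-j}$ in the other coordinates. The $2^{j(d-1)}$ tubes partition $\Omega$. Each supports the same number $N_j\asymp2^j$ of basis functions of $S_{j+1}$.

> **Algorithm 1: Uniform approximation by compressing along tubes**
>
> **Parameters:** levels $j_0\le j_1$ and tolerances $\eta_j\in(0,1)$.
>
> **Input:** a function $f$ satisfying Condition 2.
>
> 1. For $j_0\le j<j_1$, use Lemma B.1 to fix a low-rank $N_j\times N_j$ matrix $M_j$ that is entrywise $\eta_j$-close to the identity.
> 2. For each such $j$, each $i$ and each $(j,i)$-tube $T$, let $c^{j,i,T}\in\mathbb R^{N_j}$ be the coefficients of $\Delta_{j,i}f$ on $T$.
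> 3. **Return** $g=\Pi_{j_0}f+\sum_{j,i,T}\sum_{\alpha\text{ in }T}(M_jc^{j,i,T})_\alpha\,\phi_{j+1,\alpha}$.

The matrices $M_j$ do not depend on $f$, so all outputs lie in one fixed space.

### 4.1 Instantiation of Theorem 4.1 on Convex Losses and Neural Networks

Take $k=1$. Every neuron is convex and 1-Lipschitz. A convex 1-Lipschitz function $u$ on $[0,1]$ satisfies
$$u(t)=u(0)+u'(0^+)t+\int_{(0,1)}\sigma_1(t-s)\,du'(s),$$
and the measure $du'$ has mass at most 2. Hence $\mathcal C_d$ satisfies both conditions. Solving Theorem 4.1 for $n$ gives the following.

**Corollary 4.2.** For all sufficiently small $\epsilon$, the table in Section 1 bounds $\mathrm{rank}_\epsilon(\mathcal C_d)$ up to constants depending only on $d$.

For general $k$, the restriction of a neuron to an axis-parallel line is $\sigma_k(at+c)$ with $|a|\le1$. This is a polynomial of degree at most $k$, possibly plus $\pm|a|^k\sigma_k(t-s)$ for some $s\in[0,1]$. So neurons satisfy Condition 2, and so do their signed mixtures of total mass at most one. A convex set meets each line in an interval, so its indicator satisfies Condition 2 with $k=0$.

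**Corollary 4.3.** Theorem 4.1 holds for the class of neurons and for the class of two-layer networks $\{\int f_{\theta,b}\,d\mu(\theta,b):\|\mu\|_{\rm TV}\le1\}$. For $d\ge2$ and $2\le q<\infty$, the indicators of Borel convex subsets of $\Omega$ have $L_q$ width of order $n^{-1/((d-1)q+2)}$.

### 4.2 Proof Sketch of Theorem 4.1

The upper bounds use Condition 2 only through the next lemma.

**Lemma 4.4.** Let $f$ satisfy Condition 2.

(a) For $p\in\{2,q\}$, we have $\|f-\Pi_jf\|_p\lesssim2^{-j(k+1/p)}$.

(b) For every $(j,i)$-tube $T$, we have $|c^{j,i,T}|_1\lesssim2^{-jk}$.

*Proof sketch of Theorem 4.1.* Suppose $d-1+2/q>0$, and set
$$j_-=\Big\lfloor\frac{\log_2n}{d}\Big\rfloor,\qquad j_+=\Big\lfloor\frac{\log_2n}{d-1+2/q}\Big\rfloor,\qquad A=\sum_{j=j_-}^{j_+}2^{j\gamma}.\tag{2}$$
If $q=2$, the sum has one term. If $q>2$, it has $\Theta(\ln n)$ terms. It is dominated by its first term when $\gamma<0$ and by its last when $\gamma>0$. In every case,
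$$A/\sqrt n\asymp R_q(n).\tag{3}$$

We represent the levels up to $j_-$ exactly, using $O(n)$ features, and discard the levels above $j_+$. By Lemma 4.4(a), the coefficient vector at an intermediate level $j$ has Euclidean norm $O(2^{j\gamma})$. Theorem 3.2 then approximates all intermediate levels at once, with error $O(A/\sqrt n)$ for finite $q$. In $L_\infty$ the same argument loses a factor $\sqrt{\ln n}$, and Algorithm 1 avoids this loss when $\gamma<0$.

Appendix A.1 gives the full proof of the upper bounds. The lower bounds follow from Theorem 5.1.

### 4.3 Proof of Lemma 4.4

The function $\sigma_k(\cdot-s)$ is a polynomial of degree at most $k$ on every dyadic interval whose closure misses $s$. At most two intervals of length $2^{-j}$ remain, and on them the function is bounded by $2^{-jk}$. By Minkowski's inequality, every axis-parallel restriction $u$ of $f$ satisfies
$$\|u-P_ju\|_{L_p[0,1]}\lesssim2^{-j(k+1/p)},\qquad p\in\{1,2,q\}.\tag{4}$$
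Part (a) follows from (4), the boundedness of $P_j$, and the identity
$$f-\Pi_jf=\sum_{i=1}^dP_j^{(1)}\cdots P_j^{(i-1)}\big(I-P_j^{(i)}\big)f.$$

For part (b), integrate (4) with $p=1$ over the cross-section of $T$:
$$\int_T\big|(P_{j+1}^{(i)}-P_j^{(i)})f\big|\lesssim2^{-j(d-1)}\,2^{-j(k+1)}=2^{-j(d+k)}.$$
The other factors of $\Delta_{j,i}$ commute with this one and are bounded on $L_1(T)$. Hence $\int_T|\Delta_{j,i}f|\lesssim2^{-j(d+k)}$, and Fact 3.1 gives the claim. ∎

## 5 Lower Bounds

**Lower bounds for a single neuron.** The next theorem shows that the bound holds even on average over neurons.

**Theorem 5.1.** Let $(\theta,b)$ be uniform on $\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$. For every $n\ge2$ and every subspace $V\subset L_q(\Omega)$ of dimension at most $n$,
$$\Big(\mathbb E_{\theta,b}\inf_{g\in V}\|f_{\theta,b}-g\|_q^2\Big)^{1/2}\gtrsim R_q(n).$$

No restriction is placed on the coefficients of $g$. By Fubini's theorem the bound also applies to random features: for any distribution of $V$, some fixed neuron has root-mean-square error $\Omega(R_q(n))$.

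Here is the idea for $k=1$, $q=\infty$ and $d\ge4$. View the neurons as a matrix with rows $(\theta,b)$ and columns $x$, and suppose it has a rank-$n$ approximation with error $\epsilon$. Filtering in the bias $b$ does not increase the rank, and it isolates a kink of height and width $\delta=C\epsilon$. The filtered approximation has entries $O(\epsilon)$, so its nuclear norm is $O(\epsilon\sqrt n)$. On the other hand, testing it against an oscillating kernel supported on the kink shows that its nuclear norm is $\Omega(\epsilon^{(3-d)/2})$. Hence $n\gtrsim\epsilon^{1-d}$. The full proof is in Appendix A.2.

**Lower bounds for decision making.** Suppose the span of $s=(s_1,\dots,s_n)$ approximates the loss of every action within $\epsilon$. Then $\mathbb E[s]$ determines every expected loss within $\epsilon$, which is enough to choose a $2\epsilon$-optimal action. Nonlinear use of the statistics does not circumvent our lower bound.

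**Corollary 5.2.** Let $k=1$, $n\ge2$, and let $s:\Omega\to\mathbb R^n$ be bounded. There are two actions with losses in $\mathcal C_d$, and two outcome distributions $\mu,\nu$, with the following property. Every randomized rule that chooses an action from $\mathbb E[s]$ has expected excess loss $\Omega(R_\infty(n))$ under $\mu$ or under $\nu$.

The proof is in Appendix A.3.

## 6 Conclusion

Convex Lipschitz losses on $[0,1]^d$ have approximate rank $\tilde\Theta(\epsilon^{-\max\{2d/3,\,d-1\}})$, and single ReLU neurons are as hard as the whole class up to a logarithmic factor. Two questions remain.

1. Is the extra factor $\ln(1/\epsilon)$ in the upper bounds for $d\ge3$ necessary? An identity matrix of size $N$ needs rank $\Omega(\ln N)$ at constant accuracy (Alon, 2009). It is unclear whether different tubes can share this cost.
2. What are the widths for $1<q<2$? Our lower bound uses that $L_q$ error controls $L_2$ error.

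## A Missing Proofs

### A.1 Proof of Theorem 4.1

The lower bounds follow from Condition 1 and Theorem 5.1. For the upper bounds, Lemma 4.4(a) with $j=0$ shows that the widths are $O(1)$ once $n\ge(k+1)^d$. Condition 2 leaves polynomial parts unrestricted, so the upper bounds of Theorem 4.1 are asserted for $n\ge(k+1)^d$. It suffices to treat large $n$ and to use $O(n)$ features, since replacing $n$ by a constant multiple changes the rates by a constant factor.

**Case 1: $q<\infty$, or $q=\infty$ and $d=2k+1$.** Here $d-1+2/q>0$, and we use the quantities in (2). Expand
$$\Pi_{j_+}f-\Pi_{j_-}f=\sum_{j_-<j\le j_+}(\Pi_j-\Pi_{j-1})f=\sum_{j_-<j\le j_+}\sum_\alpha c_{j,\alpha}\phi_{j,\alpha}.$$
Fact 3.1 and Lemma 4.4(a) give $|c_j|_2\lesssim2^{jd/2}2^{-j(k+1/2)}=2^{j\gamma}$. Put $v_{j,\alpha}=2^{j\gamma/2}\phi_{j,\alpha}$. With respect to these vectors, the coefficients of $\Pi_{j_+}f-\Pi_{j_-}f$ have squared norm
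$$\sum_j2^{-j\gamma}|c_j|_2^2\lesssim A .$$

Let $G=\sum_{j,\alpha}\xi_{j,\alpha}v_{j,\alpha}$. By Fact 3.1, $\mathrm{Var}\,G(x)\lesssim A$ at every point. For $q<\infty$, Jensen's inequality and Fubini's theorem give $\mathbb E\|G\|_q\lesssim\sqrt A$.

For $q=\infty$, note that $G\in S_{j_+}$. On each cube of level $j_+$, its supremum is at most a constant times its maximum over a fixed interpolation grid of $(k+1)^d$ points. There are $n^{O(1)}$ such points in total, so $\mathbb E\|G\|_\infty\lesssim\sqrt{A\ln n}$.

Theorem 3.2 now gives one space $V$ of dimension at most $n$ that approximates $\Pi_{j_+}f-\Pi_{j_-}f$ for all $f\in\mathcal F$. The error is $O(A/\sqrt n)$ if $q<\infty$ and $O(A\sqrt{\ln n/n})$ if $q=\infty$. The discarded levels satisfy
$$\|f-\Pi_{j_+}f\|_q\lesssim2^{-j_+(k+1/q)}=2^{j_+\gamma}\,2^{-j_+(d-1+2/q)/2}\lesssim A/\sqrt n .$$
The space $V+S_{j_-}$ has dimension $O(n)$. By (3), its error is $O(R_q(n))$ for $q<\infty$. For $q=\infty$ and $d=2k+1$, its error is $O(n^{-1/2}\ln^{3/2}n)=O(R_\infty(n/\ln n))$.

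**Setup for the remaining cases.** Now $q=\infty$, so $k\ge1$. Fix a small $\epsilon$ and run Algorithm 1 with
$$j_1=\Big\lceil\frac{\log_2(1/\epsilon)}k\Big\rceil,\qquad\eta_j=\frac{\epsilon\,2^{jk}}{m_j^2},$$
where the $m_j$ are distinct positive integers chosen below. Then $\eta_j<1$ for $j<j_1$.

By Lemma 4.4(b),
$$|(M_j-I)c^{j,i,T}|_\infty\le\eta_j\,|c^{j,i,T}|_1\lesssim\epsilon/m_j^2 .$$
For fixed $(j,i)$ the tubes are disjoint. Fact 3.1 and Lemma 4.4(a) therefore give
$$\|f-g\|_\infty\lesssim2^{-j_1k}+\sum_j\epsilon/m_j^2\lesssim\epsilon .$$
All outputs lie in a fixed space of dimension at most
$$\dim S_{j_0}+d\sum_{j_0\le j<j_1}2^{j(d-1)}\,\mathrm{rank}\,M_j.\tag{5}$$
To evaluate this, we use $2^{j(d-1)}\eta_j^{-2}=\epsilon^{-2}2^{2j\gamma}m_j^4$.

**Case 2: $q=\infty$ and $d>2k+1$.** Take $j_0=0$ and $m_j=j_1-j$. Lemma B.1(a) gives $\mathrm{rank}\,M_j\lesssim j_1\eta_j^{-2}$. Since $\gamma>0$, the dimension (5) is at most a constant times
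$$\epsilon^{-2}j_1\sum_{j<j_1}2^{2j\gamma}(j_1-j)^4\lesssim\epsilon^{-2}j_12^{2j_1\gamma}\asymp\epsilon^{-(d-1)/k}\ln(1/\epsilon).$$
This is $O(n)$ for $\epsilon=(\ln n/n)^{k/(d-1)}=R_\infty(n/\ln n)$.

**Case 3: $q=\infty$ and $d<2k+1$.** Take $j_0=\lfloor\frac2{2k+1}\log_2(1/\epsilon)\rfloor$ and $m_j=j-j_0+1$. We claim that $\mathrm{rank}\,M_j\lesssim m_j\eta_j^{-2}$ is achievable at every level.

- If $j\le(j_0+j_1)/2$, then $\eta_j\lesssim\epsilon^{1/(4k+2)}$ and $N_j\lesssim\epsilon^{-1/k}$. Since $(4k+2)/k\le6$, we have $N_j\le\eta_j^{-7}$ for small $\epsilon$. Lemma B.1(b) gives the claim.
- If $j>(j_0+j_1)/2$, then $m_j\gtrsim\ln(1/\epsilon)\gtrsim\ln N_j$. Lemma B.1(a) gives the claim.

Since $\gamma<0$, the dimension (5) is at most a constant times
$$2^{j_0d}+\epsilon^{-2}\sum_{j\ge j_0}2^{2j\gamma}(j-j_0+1)^5\lesssim2^{j_0d}+\epsilon^{-2}2^{2j_0\gamma}\asymp\epsilon^{-2d/(2k+1)} .$$
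This is $O(n)$ for $\epsilon=R_\infty(n)$. ∎

### A.2 Proof of Theorem 5.1

Enlarging $V$ can only decrease the left side, so we may assume that $n$ is large. Let $\epsilon$ be any number greater than the left side. We show that $\epsilon\gtrsim R_q(n)$.

Equip $\Theta=\mathbb S^{d-1}\times\mathbb R$ with the product of the uniform probability measure and Lebesgue measure. We identify a kernel on $\Theta\times\Omega$ with an operator from $L_2(\Omega)$ to $L_2(\Theta)$, and we write
$$\|K\|_{2,p}=\Big(\int_\Theta\|K(\theta,b;\cdot)\|_p^2\Big)^{1/2}.$$
The Hilbert–Schmidt norm satisfies $\|K\|_{\rm HS}=\|K\|_{2,2}\le\|K\|_{2,q}$.

For a bounded, compactly supported $r:\mathbb R\to\mathbb R$, let $K_r(\theta,b;x)=r(\theta^\top x-b)$. Integrating in $b$ first gives
$$\langle K_r,K_u\rangle=\int_{\mathbb R}r\,u .\tag{6}$$
Let $q'$ be the conjugate exponent of $q$. For $x$ uniform on $\Omega$, the density of $\theta^\top x$ is at most $\sqrt d$, because some $|\theta_i|\ge d^{-1/2}$. Hence, if $u$ is supported in $[-1,1]$,
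$$\|K_u\|_{2,q'}\lesssim\|u\|_{L_{q'}(\mathbb R)}.\tag{7}$$

We first show that filtering in the bias preserves low-rank approximability.

**Lemma A.1.** Let $\lambda$ be a finite signed measure supported in $[-\delta,\delta]$ that annihilates polynomials of degree at most $k$. Then $r=\lambda*\sigma_k$ is bounded and supported in $[-\delta,\delta]$. Moreover, there is a kernel $B$ of rank $O(n)$ with
$$\|K_r-B\|_{2,q}\lesssim\|\lambda\|_{\rm TV}\,\epsilon .$$

*Proof.* For $|t|>\delta$, the function $s\mapsto\sigma_k(t-s)$ is a polynomial of degree at most $k$ on $[-\delta,\delta]$, so $r(t)=0$. For $|t|\le\delta$, we have $|r(t)|\le(2\delta)^k\|\lambda\|_{\rm TV}$.

Extend the notation $f_{\theta,b}$ to all real $b$. Let $V'$ be the sum of $V$ and the polynomials of degree at most $k$, so that $\dim V'=O(n)$. For $|b|>\sqrt d$ we have $f_{\theta,b}\in V'$, and we set $g_{\theta,b}=f_{\theta,b}$. On the compact set $|b|\le\sqrt d$, the map $(\theta,b)\mapsto f_{\theta,b}$ is continuous into $L_q$. We can therefore choose $g_{\theta,b}\in V$, constant on each piece of a finite Borel partition, such that
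$$\|f_{\theta,b}-g_{\theta,b}\|_q\le\inf_{g\in V}\|f_{\theta,b}-g\|_q+\epsilon .$$
The kernel $E(\theta,b;\cdot)=f_{\theta,b}-g_{\theta,b}$ then satisfies $\|E\|_{2,q}\lesssim\epsilon$.

Set $B(\theta,b;\cdot)=\int g_{\theta,b+s}\,d\lambda(s)$. Every row of $B$ lies in $V'$, and
$$(K_r-B)(\theta,b;\cdot)=\int E(\theta,b+s;\cdot)\,d\lambda(s).$$
Minkowski's inequality and translation invariance in $b$ finish the proof. ∎

Fix a real function $\psi\in C_c^\infty(-1,1)$ with
$$\int\sigma_k\psi=1,\qquad\int t^m\psi(t)\,dt=0\quad(0\le m\le k+d).$$
It exists because $\sigma_k$ is linearly independent of the polynomials on $(-1,1)$. Its Fourier transform decays rapidly and satisfies $|\hat\psi(\tau)|\lesssim|\tau|^{k+d+1}$.

**Step 1: the bound $\epsilon\gtrsim n^{-(2k+1)/(2d)}$.** This is the $L_2$ rate of Siegel and Xu (2024). We include a short proof of the averaged form.

Apply Lemma A.1 with $d\lambda(s)=\delta^{-1}\psi(-s/\delta)\,ds$. Then $r(t)=\delta^k\Psi(t/\delta)$, where $\Psi(t)=\int\sigma_k(t+s)\psi(s)\,ds$. The function $\Psi$ is smooth and compactly supported, with $\Psi(0)=1$ and $\Psi^{(k+1)}(t)=k!\,\psi(-t)$. In particular, $|\hat\Psi(\tau)|\lesssim\min\{1,|\tau|^d\}$. By (6) and Lemma B.2,
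$$\|K_r\|_{\rm HS}^2\asymp\delta^{2k+1},\qquad\|K_r\|_{\rm op}^2\lesssim\delta^{2k+1+d}.$$
The Eckart–Young theorem gives
$$\epsilon^2\gtrsim\|K_r-B\|_{\rm HS}^2\ge\|K_r\|_{\rm HS}^2-\mathrm{rank}(B)\,\|K_r\|_{\rm op}^2\ge\delta^{2k+1}(c-Cn\delta^d)$$
for constants $c,C>0$. Taking $\delta$ to be a small multiple of $n^{-1/d}$ proves the bound. This settles the theorem when $q=2$ or $\gamma<0$.

**Step 2: isolating the kink.** From now on, $q>2$ and $\gamma\ge0$. Then $d-1+2/q>0$, and we use the quantities in (2). Let $\delta=2^{-j_-}$.

Fix $\zeta\in C_c^\infty(-1,1)$ with $\int\zeta=1$ and $\int t^m\zeta(t)\,dt=0$ for $1\le m\le k$. Put $\zeta_\delta(t)=\delta^{-1}\zeta(t/\delta)$. Apply Lemma A.1 to the unit point mass at zero minus $\zeta_\delta(t)\,dt$. This gives
$$r=\sigma_k-\zeta_\delta*\sigma_k$$
and a kernel $B$ of rank $O(n)$ with $\|K_r-B\|_{2,q}\lesssim\epsilon$.

Since $|r|\lesssim\delta^k$ and $r$ is supported in $[-\delta,\delta]$, we have $\|K_r\|_{\rm HS}\lesssim\delta^{k+1/2}$. The nuclear norm of $B$ therefore satisfies
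$$\|B\|_*\le\sqrt{\mathrm{rank}\,B}\;\|B\|_{\rm HS}\lesssim\sqrt n\,(\delta^{k+1/2}+\epsilon)\lesssim2^{j_-\gamma}+\epsilon\sqrt n.\tag{8}$$

**Step 3: the test kernel.** Let $u_j(t)=2^{j(d+1)/2}\psi(2^jt)$. Homogeneity of $\sigma_k$ gives $\int\sigma_ku_j=2^{j\gamma}$.

The $(k+1)$-st derivative of $\zeta_\delta*\sigma_k$ equals $k!\,\zeta_\delta$, which is $O(2^{j_-})$. Since $u_j$ annihilates polynomials of degree at most $k$, Taylor's theorem gives
$$\Big|\int(\zeta_\delta*\sigma_k)\,u_j\Big|\lesssim2^{j_-}\,2^{-j(k+1)}\,\|u_j\|_{L_1(\mathbb R)}\lesssim2^{j_--j}\,2^{j\gamma}.$$
Hence there is a constant integer $m_0\ge0$ such that $\int ru_j\ge2^{j\gamma}/2$ for all $j\ge j_-+m_0$. Define
$$u=\sum_{j=j_-+m_0}^{j_+}u_j .$$
We need three estimates for $K_u$.

First, $\gamma\ge0$ and $j_+-j_-\to\infty$ as $n\to\infty$. For large $n$, (6) therefore gives
$$\langle K_r,K_u\rangle\ge A/4.\tag{9}$$

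Second, (7) gives
$$\|K_u\|_{2,q'}\lesssim\sum_{j\le j_+}2^{j(d+1)/2-j/q'}=\sum_{j\le j_+}2^{j(d-1+2/q)/2}\lesssim\sqrt n.\tag{10}$$

Third, for every $\tau\ne0$,
$$\frac{|\hat u(\tau)|}{|\tau|^{(d-1)/2}}\le\sum_j\frac{|\hat\psi(2^{-j}\tau)|}{|2^{-j}\tau|^{(d-1)/2}}\lesssim\sum_{j\in\mathbb Z}\min\big\{|2^{-j}\tau|,\ |2^{-j}\tau|^{-1}\big\}\lesssim1 .$$
By Lemma B.2,
$$\|K_u\|_{\rm op}\lesssim1.\tag{11}$$

**Step 4: conclusion.** Combining (8)–(11) with Hölder's inequality and trace duality,
$$\frac A4\le\langle K_r,K_u\rangle\le\|K_r-B\|_{2,q}\|K_u\|_{2,q'}+\|B\|_*\|K_u\|_{\rm op}\lesssim\epsilon\sqrt n+2^{j_-\gamma}.$$
Since $A\ge(j_+-j_-)2^{j_-\gamma}$, the last term can be absorbed into the left side for large $n$. Thus $\epsilon\gtrsim A/\sqrt n$, and (3) completes the proof. ∎

### A.3 Proof of Corollary 5.2

Let $V$ be the span of $1,s_1,\dots,s_n$. By Theorem 5.1, there are $\epsilon\asymp R_\infty(n)$ and a neuron $f$ with $\inf_{g\in V}\|f-g\|_\infty>\epsilon$.

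The closed sets $\{g\in V:|f(x)-g(x)|\le\epsilon\}$, $x\in\Omega$, have empty intersection. Some finite intersection of them is compact, because finitely many point values determine an element of $V$. Hence finitely many of them, indexed by a set $Y\subset\Omega$, already have empty intersection.

Linear programming duality gives a signed measure $z$ on $Y$ that annihilates $V$ and satisfies $\|z\|_{\rm TV}=1$ and $\int f\,dz>\epsilon$. Since $1\in V$, the measures $\mu=2z_+$ and $\nu=2z_-$ are probability distributions. They satisfy
$$\mathbb E_\mu s=\mathbb E_\nu s,\qquad\mathbb E_\mu f-\mathbb E_\nu f>2\epsilon .$$

Give the first action the loss $f$ and the second the constant loss $(\mathbb E_\mu f+\mathbb E_\nu f)/2$. The optimal action differs under $\mu$ and $\nu$, and the wrong action has excess loss greater than $\epsilon$. The rule receives the same input in both cases, so in one of them it errs with probability at least $1/2$. ∎

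## B Helper Lemmas

The first lemma collects two standard constructions (see Alon, 2009; DeVore, 2007).

**Lemma B.1.** Let $N\ge2$ and $\eta\in(0,1)$. There is an $N\times N$ matrix $M$, entrywise $\eta$-close to the identity, with rank at most

(a) $\lceil4\eta^{-2}\ln N\rceil$ in general;

(b) $4a^2\eta^{-2}$ if $N\le\eta^{-a}$ for an integer $a\ge1$.

*Proof.* For (a), let $m=\lceil4\eta^{-2}\ln N\rceil$ and take the Gram matrix of $N$ independent uniform vectors in $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, some off-diagonal entry exceeds $\eta$ in absolute value with probability at most $N(N-1)e^{-m\eta^2/2}<1$.

For (b), choose a prime $p\in[a/\eta,2a/\eta]$ and $N$ distinct polynomials of degree at most $a$ over $\mathbb F_p$. Take the Gram matrix of the normalized indicator vectors of their graphs in $\mathbb F_p^2$. Its rank is at most $p^2$. Two such graphs share at most $a$ points, so every off-diagonal entry lies in $[0,a/p]\subset[0,\eta]$. ∎

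The second lemma is the usual $L_2$ smoothing estimate for the Radon transform.

**Lemma B.2.** For every bounded, compactly supported $r:\mathbb R\to\mathbb R$,
$$\|K_r\|_{\rm op}\lesssim\sup_{\tau\ne0}|\hat r(\tau)|\,|\tau|^{-(d-1)/2}.$$

*Proof.* Extend $g\in L_2(\Omega)$ by zero. For fixed $\theta$, the Fourier transform of $b\mapsto\int r(\theta^\top x-b)g(x)\,dx$ is $\hat r(-\tau)\hat g(\tau\theta)$. Plancherel's theorem in $b$ and polar coordinates give
$$\|K_rg\|_{L_2(\Theta)}^2\asymp\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\hat r(\tau)|^2|\hat g(\tau\theta)|^2\,d\tau\,d\theta\asymp\int_{\mathbb R^d}\frac{|\hat r(|\omega|_2)|^2}{|\omega|_2^{d-1}}\,|\hat g(\omega)|^2\,d\omega .$$
Bounding the multiplier by its supremum and applying Plancherel's theorem in $\mathbb R^d$ proves the claim. ∎
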